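# Additive regression in $L^p$ spaces? For $p\neq2$, backfitting can fail to learn $X_1+X_2+X_3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backfitting fits an additive model by regressing the residual on one covariate at a time. For the $L^2$-risk, its exact population version converges under every design. We prove that this fails for the $L^p$-risk for every $p\in\,]1,+\infty[\,\setminus\{2\}$, even when the model is linear and noiseless. For every $\varepsilon\in\,]0,1[$ there is a design with a density on $[-1,1]^3$ under which cyclic backfitting, applied to $Y=X_1+X_2+X_3$, keeps a relative error of at least $1-\varepsilon$ forever. The density depends on $p$ and $\varepsilon$ and vanishes on part of the cube. For the same $p$, we obtain a dictionary in $L^p(0,1)$ for which the $X$-greedy algorithm fails to converge on a combination of two dictionary elements.

## Classical additive regression

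Let $X=(X_1,\dots,X_d)$ be a random vector and $Y$ a real random variable with $\mathsf E|Y|^2<+\infty$. An additive model approximates $Y$ by $g_1(X_1)+\dots+g_d(X_d)$. Backfitting [4, 5] visits the covariates cyclically. At each visit it adds to the fit the regression function of the current residual on that covariate. Since conditional expectations are orthogonal projections, the following holds.

**Theorem (von Neumann, Halperin [9]).** *For every law of $(X,Y)$ with $\mathsf E|Y|^2<+\infty$, the fits converge in $L^2$ to the projection of $Y$ onto the closure of the additive functions.*

## Some geometry of $L^p$

Let $p\in\,]1,+\infty[$, $p^*=p/(p-1)$ and $q=\max\{2,p\}$. Set $J(t)=|t|^{p-2}t$, and apply $J$ pointwise to functions and sequences.

**Theorem (Xu, Roach [17]).** *For $x,y$ in a ball of $L^p$ centred at the origin,*
$$\|y\|^p-\|x\|^p-p\langle y-x,Jx\rangle\ge c\|y-x\|^q, \tag{1}$$
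*where $c>0$ depends only on $p$ and the radius.*

Exchanging $x$ and $y$ and adding gives, with another constant,
$$\langle y-x,Jy-Jx\rangle\ge c\|y-x\|^q. \tag{2}$$
The metric projection $\pi x$ of $x$ onto a closed subspace $M$ is characterized by Birkhoff–James orthogonality: $J(x-\pi x)$ annihilates $M$. Thus (1) gives the Pythagorean inequality $\|x\|^p-\|x-\pi x\|^p\ge c\|\pi x\|^q$ on bounded sets.

We also use a standard scalar estimate. The function $\Psi(g,\zeta)=\frac12\big(J(g+\zeta)-J(g-\zeta)\big)$ has the sign of $\zeta$, and
$$c(|g|+|\zeta|)^{p-2}|\zeta|\le|\Psi(g,\zeta)|\le C(|g|+|\zeta|)^{p-2}|\zeta|. \tag{3}$$

## $L^p$-risk and backfitting

Let $Y\in L^p$ and $R(f)=\mathsf E|Y-f|^p$. Following [14], we view the $p$-regression function on $X_i$ as the metric projection $\pi_i$ onto the subspace of $X_i$-measurable elements of $L^p$ (see also [1]). Backfitting for the $L^p$-risk is
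$$f_0=0,\qquad f_m=f_{m-1}+\pi_i(Y-f_{m-1}),\qquad i\equiv m\pmod d. \tag{4}$$
Each step minimizes the risk exactly over one component.

## The problem of consistency

For general closed subspaces, (4) is called the alternating algorithm. Stiles [15] conjectured that, for two subspaces, it converges to the best approximation in every uniformly convex and uniformly smooth space. Deutsch [6] and Pinkus [13] proved convergence when the sum of the subspaces is closed. The general case is recorded as open in [2].

A related method is the $X$-greedy algorithm, which at each step subtracts the best multiple of a single dictionary element. Livshits [12] showed that it can fail in a smooth Banach space. Its convergence in $L^p$ is stated as open in [7], although the dual greedy algorithm converges there [8]. See [16] for the question of rates on $A_1(\mathcal D)$, the closed convex hull of a symmetric dictionary $\mathcal D$.

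A counterexample with arbitrary subspaces and an arbitrary target would not settle the regression problem. In (4) the subspaces come from $\sigma$-algebras. Moreover, in a well-specified model the target lies in their sum, and not merely in its closure. We show that failure occurs under both restrictions.

**Theorem 1 (Inconsistency).** *Let $p\in\,]1,+\infty[\,\setminus\{2\}$ and $\varepsilon\in\,]0,1[$. There is a random vector $X$ with a density on $[-1,1]^3$ such that, for $Y=X_1+X_2+X_3$, the iterates (4) satisfy*
$$(\forall m\in\mathbb N)\qquad \|Y-f_m\|_p\ge(1-\varepsilon)\|Y\|_p.$$
*For $m\ge1$, the response $X_2+X_3$ produces the same residuals.*

**Theorem 2 (Consistency).** *Let $p\in\,]1,+\infty[$ and $d\ge1$. The following are equivalent.*

1. *$\|Y-f_m\|_p\to0$ for every $X$ and every $Y=\sum_{i=1}^d g_i(X_i)$ with bounded measurable $g_i$.*
2. *$p=2$ or $d\le2$.*

Under the design of Theorem 1, backfitting on $(X_2,X_3)$ therefore learns $X_2+X_3$. It no longer does so once the irrelevant covariate $X_1$ is included.

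**Theorem 3 (Two-term targets).** *Let $p$ and $\varepsilon$ be as in Theorem 1, and let $\mathcal B$ be $\ell^p$ or $L^p(0,1)$. There are closed subspaces $M,N\subset\mathcal B$ with dense sum, and a nonzero $x\in M+N$, for which all residuals of the alternating algorithm have norm at least $(1-\varepsilon)\|x\|$. The same holds for the $X$-greedy algorithm whose dictionary consists of the unit vectors of $M\cup N$.*

In particular, Stiles' conjecture fails even for targets in $M+N$, and the $X$-greedy algorithm has no general rate of convergence on $A_1(\mathcal D)$ in these spaces.

In our construction the risk is carried by a vector $y\in\ell^p$. Successive line minimizations turn $y$ from $e_k$ to $e_{k+1}$ with little loss of norm. Each one is performed by a slow variable, which must then be switched off. Switching is possible because $\Psi(g,\zeta)$ depends on $g$ when $p\ne2$. For $p<2$, the switches can be charged in advance while keeping the components of $Y$ bounded. For $p>2$, they start at zero and are charged by $y$ itself.

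The idea of a vector travelling through successive coordinate planes comes from Hundal [10] and from Kopecká, Müller and Paszkiewicz (see [11]). Their Hilbert space examples use a convex cone or a noncyclic order. The link between alternating projections and proximal steps, which underlies our slow variables, appears in [3].

## From networks to regression problems

A *network* consists of countably many real variables, each with a *colour* in $\{1,2,3\}$, and an *energy*
$$E=\sum_e w_e|\ell_e|^p,\qquad w_e>0,\qquad W=\sum_e w_e<+\infty.$$
Each $\ell_e$ is a sum, with signs $\pm1$, of variables of distinct colours. Each variable occurs in at least one term and in only finitely many. A *state* assigns values to the variables.

*Step $i$* replaces every variable of colour $i$ by the minimizer of the sum of the terms containing it. No step increases $E$.

**Lemma 1.** *Let $\bar x$ be a bounded state whose set of values has countable closure. Prescribe $\delta>0$ and a positive tolerance for each variable. There is a bounded random vector $X\in\mathbb R^3$ with a density such that, for $Y=X_1+X_2+X_3$:*

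1. *$WR(0)\le E(\bar x)+\delta$.*
2. *The numbers $WR(f_m)$, $m\ge3$, are the energies of a state $x^\circ$ and of its successors under steps $1,2,3,1,\dots$*
3. *$x^\circ$ is within the prescribed tolerances of the state obtained from $\bar x$ by steps $1,2,3$.*

*All residuals have symmetric laws.*

*Proof.* To each variable $x$ attach a nondegenerate compact interval $I_x$ close to its value in $\bar x$. Whenever colour $i$ is missing from $\ell_e$, attach to $(e,i)$ such an interval $I_{e,i}$ close to $0$. Choose the intervals one at a time, avoiding the closure of the set formed by $0$ and by plus and minus the values of $\bar x$. This closure is countable. So the intervals and their negatives can be made pairwise disjoint, with each interval as close to its prescribed point as we wish.

Draw $e$ with probability $w_e/W$, and draw an independent fair sign $\sigma$. Given $(e,\sigma)$, let the $X_i$ be independent, with the following laws.

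- If $\varsigma x$, with $\varsigma=\pm1$, is the summand of colour $i$ in $\ell_e$, then $X_i$ is uniform on $\sigma\varsigma I_x$.
- If colour $i$ is missing, then $X_i$ is uniform on $I_{e,i}\cup(-I_{e,i})$.

Then $X$ is bounded, has a density, and has the same law as $-X$.

The residual has the form $\sum_i g_i(X_i)$, with $g_i(t)=t$ initially. A visit to $X_i$ replaces $g_i(t)$ by
$$\operatorname*{argmin}_{g\in\mathbb R}\ \mathsf E\Big(\big|g+\textstyle\sum_{l\ne i}g_l(X_l)\big|^p\ \Big|\ X_i=t\Big). \tag{5}$$
The $g_i$ remain odd. The conditional law in (5) is the same for all $t\in I_x$, and the same for all $t\in I_{e,i}\cup(-I_{e,i})$. After the visit, $g_i$ is therefore constant on $I_x$ and zero on $\pm I_{e,i}$. We regard its value on $I_x$ as the value of $x$.

Once all three covariates have been visited, the residual equals $\sigma\ell_e$. Given $X_i\in I_x$, the terms containing $x$ have probabilities proportional to $w_e$. Hence (5) is step $i$, which proves item 2.

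Before its first update, $g_l(X_l)$ differs from the value dictated by $\bar x$ by an error that we control interval by interval. If $|Z-Z'|\le\rho$, the minimizers of $\mathsf E|g+Z|^p$ and $\mathsf E|g+Z'|^p$ differ by at most $\rho$, because $J$ is increasing. In three steps, each interval affects finitely many variables, and each variable is affected by finitely many intervals. This gives item 3.

Item 1 follows by taking all errors uniformly small, since $\bar x$ is bounded and $W<+\infty$. ∎

## The network

Fix $p\ne2$, a small $\varepsilon\in\,]0,1[$ and a large integer $k_0$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p$. The symbol $o(1)$ refers to $k_0\to+\infty$, and all estimates are asserted for $k_0$ large enough.

**Stages.** For $k\ge k_0$, *stage $k$* consists of the $N_k=(k+1)^3-k^3$ integers $j$ with $k^3<j\le(k+1)^3$. For such $j$, set
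$$\tau_j=\frac{j-k^3}{N_k},\qquad v_j=-\tau_je_k+(1-\tau_j)e_{k+1}\in\ell^p.$$
With $t_i=2^{i^2+i}$, also set
$$T_j=2^{j^2},\qquad W_j=\,]t_{j-1},t_j],\qquad H_j=t_{(k+2)^3},\qquad \Theta_k=2^{k^6}.$$
Then
$$t_{j-1}=2^{-j}T_j,\qquad t_j=2^jT_j,\qquad H_j\le2^{13k^5}T_j. \tag{6}$$
The $j$th line minimization will take place during $W_j$, and must stay switched off from then until time $H_j$.

Call a quantity attached to stage $k$ *moderate* if it lies between $2^{-Ck^5}$ and $2^{Ck^5}$. For example, $T_j/\Theta_k$ and $\Theta_{k+1}/\Theta_k$ are moderate.

**Units.** Let $\beta=2(p-1)$ if $p<2$, and $\beta=p-1$ if $p>2$. In both cases $\beta<p$. Set
$$\alpha=\tfrac12(1+\beta/p),\qquad A_k=2^{\lfloor\alpha k^6\rfloor},\qquad s_k=A_k/N_k,$$
so that $\beta/p<\alpha<1$. A variable has *unit* $s$ if its actual value is $s$ times the value we write. A term $w|\cdots|^p$ written in variables of unit $s$ has actual weight $ws^{-p}$.

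The variables of colour 2 are called *slow*. Each has a *copy* of colour 3, with the same unit, denoted by a prime.

**Chains.** We need terms that involve many slow variables. Let $b$ be a linear form in the slow variables, attached to stage $k$, such that $A_{k+2}b$ is an integer combination of their actual values. Write
$$A_{k+2}b=\sum_{i=1}^D\varsigma_iU_i,\qquad\varsigma_i=\pm1,$$
where each actual slow variable is repeated, always with the same sign, as often as its coefficient requires. Introduce *junction* variables $S_1,\dots,S_{D-1}$, of colour 3 for odd indices and colour 1 for even indices. Put $S_0=S_D=0$. The *chain* $(b,M)$ consists of the terms
$$\frac MD|\rho_i|^p,\qquad \rho_i=\frac D{A_{k+2}}\big(\varsigma_iU_i+S_i-S_{i-1}\big),\qquad 1\le i\le D.$$
The mean of the $\rho_i$ is $b$, so the energy of the chain is at least $M|b|^p$. The Euclidean norm of $(\rho_i-b)_i$ is called its *imbalance*.

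**Main variables.** For $j$ in stage $k$, take a slow variable $u_j$ and a variable $\theta_j$ of colour 1, both with unit $s_k$. Define $y=\sum_ju_jv_j$. Each coordinate $y_k$ is a finite sum. Include the chain $(y_k,1)$ at stage $k$, and for each $j$ include the two terms
$$\tfrac12\kappa_j^{1-p}|\theta_j+u_j-u_j'|^p+\tfrac12\kappa_j^{1-p}|\theta_j-u_j+u_j'|^p. \tag{7}$$
Each $j$ also has its own *switch*, which we now describe together with $\kappa_j$. We drop the index $j$.

**The switch for $p<2$.** Set $\Gamma=2^{14k^5/(2-p)}$ and $\kappa=2^{j/2}\Gamma^{p-2}/T$. Take one slow variable $\xi$ with unit $s_k$, and the terms
$$\kappa^{1-p}|\xi-\theta|^p+\kappa^{1-p}T^{p-1}|\xi-\xi'|^p. \tag{8}$$

**The switch for $p>2$.** Set
$$K=\Big\lceil\frac2{p-2}\Big\rceil,\qquad \kappa=\frac{2^{j/2}}T,\qquad \lambda=\frac{2^{-14k^5}}T,\qquad \Gamma=(\lambda T)^{-K},$$
$$M_0=1,\qquad M_{i+1}=(M_i\Gamma^{1-p})^p\quad(0\le i\le K),\qquad L=\lceil\Gamma^{p-1}/M_{K+1}\rceil.$$
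Take slow variables $\xi_0,\dots,\xi_K$ with unit $s_k/L$. With $z_k=y_k+y_{k+1}+y_{k+2}$, include at stage $k$ the chains
$$(z_k+\xi_0-\xi_1,\,M_1),\qquad(\xi_{i-1}-\xi_i,\,M_i)\quad(2\le i\le K),$$
and the terms
$$M_{K+1}|\xi_K-L\theta|^p+\sum_{i=0}^KM_i\lambda^{1-p}|\xi_i-\xi_i'|^p. \tag{9}$$
By the choice of units, $\xi_K-L\theta$ is a multiple of the difference of two actual variables.

**This is a network.** The integrality required for the chains holds because $\tau_jN_k$, $L$ and $A_{k+2}/A_l$, for $l\le k+2$, are integers. The quantities $\Gamma$, $M_i$, $L$, $\kappa\Theta_k$, $\lambda\Theta_k$ and all chain lengths $D$ are moderate. The total actual weight at stage $k$ is therefore at most $2^{O(k^5)}\Theta_k^{\beta-\alpha p}$, which is summable. A slow variable of stage $k$ occurs in $O(k^2)$ chains, all at stages $k-2,\dots,k+1$. Its coefficient in each of their forms $b$ has absolute value at most 1.

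**The reference state $\bar x$.** Set $u_j=-1$ for the last $j$ of stage $k_0$, and $u_j=0$ otherwise, so that $y=e_{k_0}$. Set $\xi=2\Gamma\kappa$ if $p<2$, and $\xi_i=0$ if $p>2$. Give the variables of colours 1 and 3 their jointly minimizing values. These variables split into finite groups that share no terms: the junctions of one chain, a pair $\{u_j',\theta_j\}$, or a single copy in a switch.

For $p>2$, only finitely many values are nonzero, and $E(\bar x)=1+N_{k_0}M_1$, with $M_1$ taken at stage $k_0$. For $p<2$, the terms (7) and (8) have energy $2\Gamma^p\kappa=2^{O(k^5)}/\Theta_k$. The actual values of $\xi,\xi',\theta$ are $2^{O(k^5)}\Theta_k^{\alpha-1}$, which tends to zero. In both cases Lemma 1 applies to $\bar x$, and
$$E(\bar x)=1+o(1).$$

## Two basic estimates

A state is *admissible* if:

- its energy is at most $1+\varepsilon$;
- every chain of stage $k$ has imbalance at most $\Theta_k^{-1/2}$;
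- every $u_j$ of stage $k$, and every $\xi_i$ of stage $k$ if $p>2$, is within $\Theta_k^{-1/2}$ of its reference value;
- every $\xi$, if $p<2$, is within a factor 2 of its reference value.

A *relaxation* is either step 3 followed by step 1, or joint minimization over colours 1 and 3. A *move* is step 2. An *orbit* starts from an admissible state at time $0$, and passes from time $n-1$ to time $n$ by a relaxation followed by a move. We write $\Delta u(n)=u(n)-u(n-1)$.

A relaxation makes every copy equal to its slow variable, since (7) is even and strictly convex in $u_j-u_j'$. Let $g(n)=\theta(n)/\kappa$, the value in effect during the $n$th move. For $p<2$, the first-order conditions for $\theta$ and $\xi$ give
$$g(n)=\frac{\xi(n-1)}{2\kappa},\qquad \xi(n)=\Big(1-\frac1{2T+2}\Big)\xi(n-1). \tag{10}$$
For $p>2$, the condition for $\theta$ is $\theta/\kappa=\Gamma'(\xi_K-L\theta)$, where $\Gamma'=(M_{K+1}L)^{1/(p-1)}\in[\Gamma,2\Gamma]$. Since $\Gamma'L\kappa\le1$,
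$$g(n)=\Gamma''\xi_K(n-1)\qquad\text{with a constant }\Gamma''\in[\Gamma/2,2\Gamma]. \tag{11}$$

The *force* of a family of terms on a slow variable is $1/p$ times their derivative with respect to the written variable, evaluated just after a move. Let $a_j(n)$ be the total force of the chains on $u_j$. The first-order condition for $u_j$ is
$$\Psi\big(g(n),\zeta\big)=-a_j(n),\qquad \zeta=\Delta u_j(n)/\kappa. \tag{12}$$
By (3), with $a=a_j(n)$ and $g=g(n)$,
$$|\zeta|\le\begin{cases}C\max\{|a|^{1/(p-1)},\,|g|^{2-p}|a|\}&\text{if }p<2,\\[2pt] C\min\{|a|^{1/(p-1)},\,|g|^{2-p}|a|\}&\text{if }p>2.\end{cases} \tag{13}$$

The first estimate says that a chain acts like the single term $M|b|^p$.

**Lemma 2.** *Set $\gamma=\min\{1,p-1\}/3$. Along every orbit, at every time $n\ge1$:*

1. *A slow variable of stage $k$ that occurs in a chain moves by at most $2^{O(k^5)}/\Theta_k$. The imbalance of a chain of stage $k$ exceeds its initial value by at most $2^{O(k^5)}/\Theta_k$.*
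2. *The force of a chain $(b,M)$ of stage $k$ on a slow variable $x$ is $M\frac{\partial b}{\partial x}J(b)+O(\Theta_k^{-\gamma})$, and $M|J(b)|\le2M^{1/p}$.*
3. *$\|y(n)\|^p\le1+\varepsilon$ and $|a_j(n)-\langle v_j,Jy(n)\rangle|\le2^{-j}$. In particular, $|a_j(n)|\le C$.*

*Proof.* The energy never exceeds 2. Hence all $|\rho_i|$ at stage $k$, and $|\xi_K-L\theta|$ if $p>2$, are at most $2^{O(k^5)}$. So are the forces of the corresponding terms. The bound on $\Delta u_j$ follows from (13), where for $p<2$ we have $|g|\le2\Gamma$ by (10). For $p>2$, the quantity $M_iJ(\Delta\xi_i/\lambda)$ balances these forces, which bounds $\Delta\xi_i$. Consequently a move increases an imbalance by at most $2^{O(k^5)}/\Theta_k$.

Updating $S_i$ replaces $\rho_i$ and $\rho_{i+1}$ by their average. Step 3 therefore does not increase the imbalance, and it leaves $\rho_i=\rho_{i+1}$ for odd $i$. Step 1 then decreases the squared imbalance by
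$$\frac12\sum_{i<D}(\rho_i-\rho_{i+1})^2\ \ge\ \frac1{2D^2}\sum_{i\le D}(\rho_i-b)^2.$$
Joint minimization removes the imbalance entirely. Either relaxation thus multiplies it by at most $1-1/(4D^2)$. Since $D$ is moderate, summing a geometric series proves item 1.

The force of a chain on $x$ is $M\,\partial b/\partial x$ times the average of $J(\rho_i)$ over the terms containing $x$. By item 1, $|\rho_i-b|\le2\Theta_k^{-1/2}$, so
$$|J(\rho_i)-J(b)|\le2^{O(k^5)}\Theta_k^{-\min\{1,p-1\}/2}\le\Theta_k^{-\gamma}.$$
Together with $M|b|^p\le2$, this proves item 2.

Finally, $\|y\|^p\le E$. The chains $(y_k,1)$ and $(y_{k+1},1)$ contribute $\langle v_j,Jy\rangle$ to $a_j$, up to the error in item 2. For $p>2$ there are $O(k^2)$ further chains containing $u_j$, and each contributes $O(2^{-14(k-2)^5})$. Since $j\le(k+1)^3$, item 3 follows. ∎

The second estimate says that, up to time $H_j$, the variable $u_j$ moves essentially only during $W_j$.

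**Lemma 3.** *Consider an orbit and an index $j$ in stage $k$.*

1. *$a_j(n)\Delta u_j(n)\le0$ for all $n\ge1$, and $|\Delta u_j(n)|\ge c\,2^{j/2}|a_j(n)|/T_j$ for $1\le n\le T_j$.*
2. *Let $\bar n\le H_j$. If $p>2$, suppose that $z_k(n)\ge1/2$ whenever $t_{j-1}<n<\bar n$. Then*
$$\sum_{1\le n\le\bar n,\ n\notin W_j}|\Delta u_j(n)|\le C2^{-j/2}.$$

*Proof.* The sign condition follows from (12). By (6), item 2 will follow from the two bounds
$$|\Delta u_j(n)|\le\frac{C2^{j/2}}T\quad(n\ge1),\qquad |\Delta u_j(n)|\le\frac{C2^{j/2}}T\Big(\frac{T^2}{n^2}+2^{-14k^5}\Big)\quad(t_j<n\le\bar n). \tag{14}$$

*Case $p<2$.* By (10), $g(n)$ is within a factor 2 of $\Gamma\big(1-\frac1{2T+2}\big)^{n-1}$. By (13), $|\Delta u_j(n)|\le C\kappa(1+g(n)^{2-p})$, which gives (14). For $n\le T$ we have $g(n)\ge c\Gamma$. Then (3) and (12) give $|\Delta u_j|\ge c\kappa\Gamma^{2-p}|a_j|$, which is item 1.

*Case $p>2$.* The first bound in (14) follows from (13).

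Consider the first-order condition for $\xi_i$. The chain with weight $M_{i+1}$, or the first term of (9) if $i=K$, exerts a force $O(M_{i+1}^{1/p})$. Dividing by $M_i$ and using Lemma 2, we obtain
$$J(\Delta\xi_0/\lambda)=O(\Gamma^{1-p}),\qquad J(\Delta\xi_i/\lambda)=J(b_i)+O(\Gamma^{1-p})\quad(1\le i\le K),$$
where $b_1=z_k+\xi_0-\xi_1$ and $b_i=\xi_{i-1}-\xi_i$ for $i\ge2$. The map $J^{-1}$ is globally Hölder continuous with exponent $1/(p-1)$. Therefore
$$\Delta\xi_0(n)=O(\lambda/\Gamma),\qquad\Delta\xi_i(n)=\lambda\big(b_i(n)+O(1/\Gamma)\big).$$
All initial values are $O(1/\Gamma)$, and $\lambda H_j\le1$. Thus $\xi_0(n)=O(1/\Gamma)$ for $n\le H_j$.

Each remaining recursion is solved by convolution with the kernel $\big(\lambda(1+\lambda)^{-l-1}\big)_{l\ge0}$, whose total mass is 1. For $n\le H_j$, it follows that
$$\xi_K(n)=\lambda^K\sum_{m=1}^n\binom{n-m+K-1}{K-1}(1+\lambda)^{m-n-K}z_k(m)+O(1/\Gamma). \tag{15}$$
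Here $(1+\lambda)^{m-n-K}\in[c,1]$ and $|z_k(m)|\le6$.

For $n\le T$, (15) gives $|\xi_K(n)|\le C/\Gamma$, and so $|g(n)|\le C$ by (11). Since also $|\zeta|\le C$, (3) and (12) give $|a_j(n)|\le C|\zeta|$. This is item 1.

Now let $t_j\le n<\bar n$. The indices $m\le t_{j-1}$ contribute at most $C4^{-j}(\lambda n)^K$ in absolute value to (15). By hypothesis, the other indices contribute at least $c(\lambda n)^K$. Since $\Gamma(\lambda n)^K=(n/T)^K\ge2^j$, we obtain $g(n+1)\ge c(n/T)^K$. The second bound in (14) follows from (13) and $K(p-2)\ge2$. ∎

## The risk does not vanish

**Proposition.** *If $\varepsilon$ is small enough and $k_0$ is then large enough, every orbit satisfies $\|y(n)\|\ge1-\varepsilon$ for all $n$. In particular, its energy stays at least $(1-\varepsilon)^p$.*

*Proof.* For $j$ in stage $k$, let $h_j$ be the vector $(1-\tau_j)e_k+\tau_je_{k+1}$ normalized in $\ell^{p^*}$, and let $\omega_j=J^{-1}h_j$. Then
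$$\|\omega_j\|=\langle\omega_j,h_j\rangle=1,\qquad\langle v_j,h_j\rangle=0,\qquad\tfrac12\le\|v_j\|\le1.$$
For $j_0=k_0^3$, put $h_{j_0}=\omega_{j_0}=e_{k_0}$ and $W_{j_0}=[0,t_{j_0}]$.

Within stage $k$ we have $\|h_j-h_{j-1}\|_\infty\le8/N_k$, and the two coordinates of $\omega_j$ vary monotonically between 0 and 1. Hence
$$\sum_{j>j_0}\big(1-\langle\omega_{j-1},h_j\rangle\big)\le\sum_{j>j_0}\langle\omega_j-\omega_{j-1},h_j-h_{j-1}\rangle\le\sum_{k\ge k_0}\frac{16}{N_k}=o(1). \tag{16}$$

Define $r(n)=\langle y(n),h_j\rangle$ for $n\in W_j$. We prove by induction that $r(n)\ge1-\varepsilon$. For $n\le t_{j_0}$, the hypothesis in Lemma 3(2) is empty, and so
$$\|y(n)-e_{k_0}\|\le C\sum_{j>j_0}2^{-j/2}=o(1). \tag{17}$$
Let $n_*>t_{j_0}$, and assume the claim for all $n<n_*$. The estimates below are uniform in $n_*$.

*The switches work up to time $n_*$.* For $n<n_*$ with $n\in W_i$, inequality (1) gives
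$$c\|y(n)-\omega_i\|^q\le(1+p)\varepsilon.$$
We take $\varepsilon$ so small that this forces $\|y(n)-\omega_i\|\le1/6$.

Let $j$ be in stage $k$ and let $t_{j-1}<n<\min\{n_*,H_j\}$. Then $n\in W_i$ for some $i$ in stage $k$ or $k+1$. The vector $\omega_i$ is supported in $\{k,k+1,k+2\}$, and its coordinates sum to at least 1. Thus $z_k(n)\ge1/2$, and Lemma 3(2) applies to every $j$ with $\bar n=\min\{n_*,H_j\}$. Setting
$$\eta(n)=\sum_{i:\ n\le H_i,\ n\notin W_i}|\Delta u_i(n)|,$$
we obtain
$$\sum_{1\le n\le n_*}\eta(n)\le C\sum_{i>j_0}2^{-i/2}=o(1). \tag{18}$$

*Each window performs a line minimization.* Fix $j$ in stage $k$, and let $\Pi$ be the projection onto coordinates $k$ and $k+1$. For $t_{j-1}\le n\le t_j$, write
$$\Pi y(n)=\langle y(n),h_j\rangle\,\omega_j+\sigma(n)v_j,\qquad|\sigma(n)|\le8.$$
Only the $u_i$ of stages $k-1,k,k+1$ affect $\Pi y$, and for these $H_i\ge t_j$. Therefore, for $n\in W_j$,
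$$|\langle\Delta y(n),h_j\rangle|\le\eta(n),\qquad|\Delta\sigma(n)-\Delta u_j(n)|\le4\eta(n). \tag{19}$$
Apply (2) to $\Pi y(n)$ and its component along $\omega_j$. Since $\langle v_j,h_j\rangle=0$, this gives
$$\sigma(n)\langle v_j,Jy(n)\rangle\ge c|\sigma(n)|^q.$$

Put $\delta_j=2^{-j/(4q)}$. If $n\in W_j$ and $|\sigma(n)|>\delta_j$, then by Lemma 2(3) the force $a_j(n)$ has the sign of $\sigma(n)$, and $|a_j(n)|\ge c2^{-j/4}$. By Lemma 3(1) and (19),
$$|\sigma(n)|+|\Delta u_j(n)|\le|\sigma(n-1)|+4\eta(n). \tag{20}$$

Suppose $t_j\le n_*$. If $|\sigma(n)|>\delta_j$ held throughout $]t_{j-1},T_j]$, summing (20) and using Lemma 3(1) would give $c2^{j/4}\le8+o(1)$, which is false. So there is a last time in $W_j$ at which $|\sigma|\le\delta_j$. Summing (20) after that time yields
$$|\sigma(t_j)|\le\delta_j+4\sum_{n\in W_j}\eta(n). \tag{21}$$

*Little is lost between windows.* Let $t_j<n_*$. If $j$ is the last index of stage $k$, then $h_{j+1}$ also involves coordinate $k+2$. That coordinate depends only on variables $u_i$ with $i>j$, whose reference values are zero and whose windows have not begun. So $|y_{k+2}(t_j)|\le C2^{-j/2}$ by Lemma 3(2). In every case, since $|r|\le2$,
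$$\langle y(t_j),h_{j+1}\rangle\ge r(t_j)-2\big(1-\langle\omega_j,h_{j+1}\rangle\big)-|\sigma(t_j)|-C2^{-j/2}. \tag{22}$$

Start from (17), use (19) within windows, and use (22) between them. By (16), (18) and (21), the total loss up to time $n_*$ is $o(1)$. Thus $r(n_*)\ge1-\varepsilon$, which completes the induction. Finally, $\|y(n)\|\ge r(n)$. ∎

## Proofs of the theorems

**Proof of Theorem 1.** Apply steps $1,2,3$ to $\bar x$. Step 1 changes nothing, and step 3 does not increase imbalances. By Lemma 2(1) and (10), the resulting state satisfies the last three admissibility conditions strictly. Each of these constraints involves finitely many variables, and each variable occurs in finitely many of them. So we can choose the tolerances in Lemma 1 to make $x^\circ$ satisfy them too. Taking $\delta$ small, we also have
$$E(x^\circ)=WR(f_3)\le WR(0)\le1+\varepsilon.$$
Hence $x^\circ$ is admissible.

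Step 3 leaves $x^\circ$ unchanged, so the subsequent iterations form an orbit. The Proposition and the monotonicity of the risk give
$$(\forall m\in\mathbb N)\qquad R(f_m)\ge\frac{(1-\varepsilon)^p}{1+\varepsilon}\,R(0).$$
Since $\varepsilon$ can be arbitrarily small, this is the required bound. Rescaling $X$ places it in $[-1,1]^3$ and leaves the ratio unchanged.

Replacing $Y$ by $X_2+X_3$ changes only the initial $g_1$, which the first update (5) overwrites. ∎

**Proof of Theorem 2.** The case $p=2$ is Halperin's theorem, and the case $d=1$ is immediate.

Let $d=2$, and write the residual as $x_m=g_{1,m}(X_1)+g_{2,m}(X_2)$. By (5), the updated component has supremum norm at most that of the other component. So both stay bounded by a constant $B$. For $m\ge2$, $Jx_m$ annihilates the subspace just visited, and $Jx_{m-1}$ annihilates the other one. Hence
$$\|x_m\|^p=\langle x_m,Jx_m\rangle\le B\|Jx_m-Jx_{m-1}\|_{p^*}.$$
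The Pythagorean inequality gives $\sum_m\|x_m-x_{m-1}\|^q<+\infty$, and $J\colon L^p\to L^{p^*}$ is uniformly continuous on bounded sets. Thus $x_m\to0$.

For $p\ne2$ and $d\ge3$, append $d-3$ independent covariates to the design of Theorem 1. The residuals are symmetric and independent of these covariates, so the extra steps change nothing. ∎

**Proof of Theorem 3.** Consider the sequence space indexed by the terms of the network, with norm $(\sum_e w_e|x_e|^p)^{1/p}$. It is isometric to $\ell^p$. Associate with each variable the vector of its coefficients in the forms $\ell_e$. Let $M$ be the closed span of the vectors of colour 2, and $N$ the closed span of those of colours 1 and 3.

Vectors of the same colour have disjoint supports, $\bar x$ is bounded, and $W<+\infty$. Hence $x=(\ell_e(\bar x))_e$ belongs to $M+N$. Subtracting the metric projection onto $M$ is a move, and subtracting the metric projection onto $N$ is a relaxation. The Proposition gives the bound for the alternating algorithm, after adjusting $\varepsilon$.

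To see that $M+N$ is dense, work modulo its closure.

- The junctions identify all coordinate vectors within a chain.
- The copies eliminate the terms in $\xi-\xi'$ or $\xi_i-\xi_i'$, and identify the two terms in (7).
- The variable $\xi$, or the variables $\xi_0,\dots,\xi_K$ in turn, eliminate the remaining terms and chains of each switch.
- The variable $\theta_j$ then eliminates (7).
- The last $u_j$ of stage $k$, for which $v_j=-e_k$, eliminates the chain $(y_k,1)$.

So every coordinate vector lies in the closure of $M+N$.

Every residual, including $x$, is a nonzero element of $M+N$ that is Birkhoff–James orthogonal to one of the two subspaces. It cannot be orthogonal to both. The $X$-greedy algorithm must therefore subtract its metric projection onto the other subspace, and so it produces the same residuals.

Finally, embed $\ell^p$ isometrically in $L^p(0,1)$ as the functions that are constant on the cells of a countable partition. Enlarge $N$ by all functions with mean zero on every cell. The enlarged subspace is closed, and the sum is dense. The image under $J$ of each residual is constant on cells, so it annihilates the added functions. The residuals are therefore unchanged. ∎
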